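# On the Hardness of Verifying a Big-M in Bilevel Optimization: A Short Proof via Stable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinert, Labbé, Plein, and Schmidt showed that it is strongly coNP-complete to decide whether a given bound on a coordinate holds at all vertices of an unbounded polyhedron. Hence, unless P = NP, one cannot check efficiently that a big-$M$ preserves all vertices of the lower level's dual polyhedron in a linear bilevel problem. Their proof relies on a hardness theorem of Fukuda, Liebling, and Margot. In this note, we give a direct reduction from the stable set problem that is verified in a few lines. The same idea shows that checking a big-$M$ against the optimal lower-level multipliers is strongly coNP-hard, even if the follower's solution is always unique. If, in addition, the LICQ holds at this solution for every leader's decision, the latter check takes polynomial time.

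*Key words and phrases.* Bilevel optimization, Big-$M$, Vertices of polyhedra, Stable sets, Hardness.

## 1. Introduction

In a bilevel problem, a leader optimizes while anticipating the optimal reaction of a follower. Such problems are strongly NP-hard even when both levels are linear [6]. We study this linear case,

$$\min_{x,y}\ c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By\ge a,\quad y\in\arg\min_{\bar y}\{f^\top\bar y: Cx+D\bar y\ge b\},\tag{1}$$

with rational data. Expressing the follower's optimality by the Karush–Kuhn–Tucker conditions gives

$$\min_{x,y,\lambda}\ c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By\ge a,\quad D^\top\lambda=f,\quad 0\le Cx+Dy-b\perp\lambda\ge0.\tag{2}$$

The mixed-integer model of (2) from [3] imposes a bound $\lambda_i\le M$ on every multiplier, and a bound that is too small may remove the optimal solutions.

Kleinert, Labbé, Plein, and Schmidt [9] investigate two sufficient conditions for $M$ to be safe. The first requires that $M$ preserves all vertices of the dual polyhedron $\Lambda:=\{\lambda\ge0:D^\top\lambda=f\}$. The second only concerns multipliers that are optimal for some leader's decision. Their main theorem states that verifying a bound on the vertices of an unbounded polyhedron is strongly coNP-complete. This is a statement about a *given* bound: Buchheim [2] later showed that some safe, typically very large, $M$ can be computed in polynomial time.

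The proof in [9], which is the only one we know in the literature, applies a change of basis to the optimal vertex problem of Fukuda, Liebling, and Margot [4]. The change of basis is easily replaced by one additional variable, so the real work lies in [4]. There, hardness is derived from the Hamiltonian path problem. In its usual form, this route passes to the unit flows of a digraph and identifies the vertices of the flow polyhedron with simple paths, which takes an argument about the paths and cycles in a flow.

Our contribution is to replace this entire chain. In Section 2, we write down a polyhedron whose largest vertex coordinate is the stability number of a given graph. The proof consists of one local perturbation and one explicit vertex. It needs no flows, no integrality property, no description of the vertex set, and no change of basis. In Section 3, the same inequalities settle the second condition, without appealing to the hardness of bilevel feasibility. The only hardness result that we use is the NP-completeness of the stable set problem.

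The ingredients are familiar. We start from the edge relaxation of the stable set problem [11] and exploit the difficulty of maximizing a convex function over a polytope; cf. [10]. Forcing a variable onto the graph of a piecewise linear function is a standard device in bilevel optimization [1]. The reduction in Section 3 is also close in spirit to that of Jordan and Dimakis [8], who encode stable sets in the gradients of ReLU networks.

## 2. Hardness of Verifying a Bound on All Vertices

For $A\in\mathbb Q^{k\times q}$ and $b\in\mathbb Q^k$, write $P(A,b):=\{v\in\mathbb R^q:Av\le b\}$. We keep the problem names of [9].

**Component-wise optimal vertex of a polyhedron (COVP).**

*Input:* An unbounded polyhedron $P(A,b)$, an index $j$, and $K\in\mathbb Q$.

*Question:* Does some vertex $v$ satisfy $v_j>K$?

**Component-wise valid bound for the vertices of a polyhedron (CVBVP).**

*Input:* An unbounded polyhedron $P(A,b)$, an index $j$, and $M\in\mathbb Q$.

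*Question:* Do all vertices $v$ satisfy $v_j\le M$?

Let $G=(V,E)$ be a graph with nodes $V=\{1,\dots,n\}$, $n\ge1$. A set of nodes is *stable* if no two of them are adjacent, and $\alpha\geq 1$ denotes the largest size of such a set. Given $G$ and $K\in\{0,\dots,n\}$, deciding whether $\alpha>K$ is NP-complete [5, Problem GT20]. We define

$$X:=\{x\in[0,1]^n: x_i+x_j\le1\text{ for all }ij\in E\},\qquad S(x):=\{i\in V:3x_i-2\ge0\}.$$

For $x\in X$, the set $S(x)$ is stable because $\tfrac23+\tfrac23>1$. Our polyhedron is

$$P_G:=\Big\{(x,y,s):\ x\in X,\quad y_i\ge0,\ \ y_i\ge3x_i-2\ \ (i\in V),\quad s=\sum_{i\in V}y_i\Big\}.$$

It is unbounded since it contains $(0,te_1,t)$ for all $t\ge0$.

**Lemma 1.** *Every vertex $(x,y,s)$ of $P_G$ satisfies $x,y\in[0,1]^n$ and $s\le\alpha$, and some vertex satisfies $s=\alpha$.*

*Proof.* At a vertex, we have

$$y_i=\max\{0,3x_i-2\}\quad\text{for all }i\in V,\tag{3}$$

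since otherwise both points $(x,y\pm\varepsilon e_i,s\pm\varepsilon)$ belong to $P_G$ for some $i$ and small $\varepsilon>0$. Thus, $y\in[0,1]^n$ and $y$ vanishes outside the stable set $S(x)$. This gives $s\le\alpha$.

Now let $\chi$ be the incidence vector of a maximum stable set $S$. The point $(\chi,\chi,\alpha)$ lies in $P_G$. It is a vertex because it is the only solution of the following constraints, all of which are active at it:

$$x_i=1,\ y_i=3x_i-2\ \ (i\in S),\qquad x_i=0,\ y_i=0\ \ (i\notin S),\qquad s=\sum_{i\in V} y_i.\qquad\square$$

The next three statements are Theorem 1, Theorem 2, and Corollary 1 of [9].

**Theorem 1.** *The problem COVP is NP-complete in the strong sense.*

*Proof.* A vertex is certified by $q$ linearly independent active rows, from which it can be computed and checked in polynomial time. Hence, COVP is in NP. By Lemma 1, $P_G$ has a vertex with $s>K$ if and only if $\alpha>K$. The description of $P_G$ has $2n+1$ variables, $O(n+|E|)$ constraints, and integer data of absolute value at most 3. Since also $K\le n$, the hardness is strong. $\square$

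**Theorem 2.** *The problem CVBVP is coNP-complete in the strong sense.*

*Proof.* It is the complement of COVP with $K=M$. $\square$

**Corollary 1.** *It is strongly coNP-complete to decide whether all coordinates of all vertices of an unbounded polyhedron are at most $M$. Unless P = NP, no polynomial-time algorithm decides this question or computes the smallest such $M$.*

*Proof.* A violating vertex is certified as above. By Lemma 1 and $\alpha\ge1$, the smallest such $M$ for $P_G$ is $\alpha$. $\square$

**Remark 1.** The hardness persists for the dual polyhedra of (1). Add the slack variables $1-x_i$, $1-x_i-x_j$, and $(y_i-3x_i+2)/2$ to $P_G$. Since $x$, $y$, and $s$ are non-negative, this maps $P_G$ affinely and bijectively onto a polyhedron $\Lambda=\{\lambda\ge0:D^\top\lambda=f\}$ with small integer data. By (3), the slacks lie in $[0,1]$ at every vertex, so the largest vertex coordinate is still $\alpha$. Finally, $\Lambda$ is the dual polyhedron of the lower level $\min\{f^\top\bar y:D\bar y\ge0\}$. If the upper level restricts all primal variables to $[-1,1]$, the constraints of the two levels define a non-empty and bounded set.

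## 3. Hardness of Verifying a Bound on Optimal Multipliers

We now only ask $M$ to preserve multipliers that are optimal. Let

$$H:=\{(x,y):Ax+By\ge a,\ Cx+Dy\ge b\}$$

be the high-point relaxation of (1), and let $H_x$ be its projection onto $x$. The follower's dual problem reads

$$\varphi(x):=\max\{(b-Cx)^\top\lambda:\lambda\in\Lambda\}.\tag{4}$$

We write $\varphi_i(x,M)$ for its value under the additional constraint $\lambda_i\le M$, with $\max\emptyset=-\infty$. Consider the following properties of $M$, where $\lambda\le M$ is meant component-wise:

- (a) For all $x\in H_x$, every optimal solution of (4) satisfies $\lambda\le M$.
- (b) For all $x\in H_x$ and all $i$, we have $\varphi_i(x,M)=\varphi(x)$.
- (c) Every feasible point of (2) satisfies $\lambda\le M$.
- (d) Every optimal solution of (2) satisfies $\lambda\le M$.

Properties (a)–(c) are the forms in which the second condition appears in [9], and (d) is what is called bilevel-correctness there.

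To treat all four at once, we let the follower enforce (3) and replace $s$ with a multiplier. With lower-level variables $y_0,\dots,y_n$, consider

$$\begin{aligned}
\max_{x,y}\quad&\sum_{i\in V}y_i\\
\text{s.t.}\quad&x\in X,\quad y\le1,\\
&y\in\arg\min_{\bar y\ge0}\Big\{\bar y_0+\sum_{i\in V}\bar y_i:\ \bar y_i-\bar y_0\ge3x_i-2\ \ (i\in V)\Big\}.
\end{aligned}\tag{5}$$

For $x\in X$, let $y(x)$ be given by $y_0=0$ and (3). This point is feasible for the follower and lies component-wise below every other feasible point. It is therefore the unique lower-level solution. Since $y(x)\le1$, we have $H_x=X$. The constraint $y\le1$ only serves to make $H$ bounded.

**Lemma 2.** *Let $x\in X$. In every optimal dual solution of the lower level of (5), the largest entry is the multiplier $\lambda_0$ of $\bar y_0\ge0$, and*

$$1+\sum_{i\in V}y_i(x)\ \le\ \lambda_0\ \le\ 1+\alpha.$$

*Proof.* For $i\in V$, let $\lambda_i$ and $\lambda_{n+i}$ be the multipliers of $\bar y_i-\bar y_0\ge3x_i-2$ and $\bar y_i\ge0$. The dual problem is

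$$\max_{\lambda\ge0}\ \sum_{i\in V}(3x_i-2)\lambda_i\quad\text{s.t.}\quad\lambda_i+\lambda_{n+i}=1\ \ (i\in V),\qquad\lambda_0=1+\sum_{i\in V}\lambda_i.$$

Thus, $\lambda_0\ge1$ is the largest entry, and $\lambda_1,\dots,\lambda_n$ range independently over $[0,1]$. Optimality forces $\lambda_i=1$ if $y_i(x)>0$ and $\lambda_i=0$ if $i\notin S(x)$. Hence, $\sum_{i\in V}y_i(x)\le\sum_{i\in V}\lambda_i\le|S(x)|\le\alpha$. $\square$

**Theorem 3.** *Given Problem (1) and $M\in\mathbb Q$, each of the properties (a)–(d) is strongly coNP-hard to verify. This holds even if $H$ is non-empty and bounded and the lower level has a unique solution for every $x\in H_x$.*

*Proof.* We show that, for (5), each property is equivalent to $M\ge1+\alpha$. Choosing $M=K+1$ then gives a reduction in which all numbers are polynomially bounded integers.

If $M\ge1+\alpha$, Lemma 2 shows that no optimal multiplier is cut off, so (a)–(d) hold.

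Let $M<1+\alpha$, and let $\chi$ be the incidence vector of a maximum stable set. Then $\sum_{i\in V}y_i(\chi)=\alpha$. By Lemma 2, $\chi$ is optimal for the leader, and every optimal multiplier at $\chi$ has $\lambda_0=1+\alpha>M$. Thus, (a), (c), and (d) fail. Since the dual feasible set is compact, we also have $\varphi_0(\chi,M)<\varphi(\chi)$, so (b) fails. $\square$

Deciding whether (1) has a feasible point of objective value at most a given threshold is in NP [2, Theorem 1]. By Theorem 3, this question reduces in polynomial time to the complement of each of the four tests. In this sense, each test is at least as hard as linear bilevel optimization.

Section 3 of [9] is written under the following simplifying assumption, and Theorem 3 of [9] states that (b) and (c) are equivalent under it.

**Assumption 1.** *For each $x\in H_x$, the follower has exactly one optimal solution, and the rows of $D$ that are active at this solution are linearly independent (LICQ).*

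Problem (5) meets the first requirement, but it violates the LICQ if some $x_i$ equals $2/3$. We therefore do not prove hardness under Assumption 1. The next result shows that no such hardness holds unless P = NP. It is the linear case of the known fact that the LICQ makes multipliers unique and continuous; see, e.g., [7, Section 4.1].

**Proposition 1.** *Suppose that Assumption 1 holds and $H\neq\emptyset$. Then one vector $\lambda^*$ is the unique optimal solution of (4) for all $x\in H_x$. Moreover, (a)–(d) can be verified, and (1) can be solved, in polynomial time. If (2) is feasible, then (a), (b), and (c) are all equivalent to $\lambda^*\le M$.*

*Proof.* Let $x\in H_x$. An optimal multiplier solves $D^\top\lambda=f$ and is supported on the active rows. By the LICQ, it is unique and hence a vertex of $\Lambda$. For each vertex $v$ of $\Lambda$, the set

$$R_v:=\{x\in H_x:(b-Cx)^\top(v-\lambda)\ge0\text{ for all }\lambda\in\Lambda\}$$

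is closed. These finitely many sets are pairwise disjoint and cover $H_x$. As $H_x$ is convex and thus connected, only one of them is non-empty. Its vertex is $\lambda^*$.

We compute $\lambda^*$ by finding a point of $H$ and solving (4). Both (a) and (b) are equivalent to $\lambda^*\le M$. The feasible set of (2) is the polyhedron

$$\{(x,y,\lambda^*):(x,y)\in H,\ (Cx+Dy-b)_i=0\text{ whenever }\lambda^*_i>0\},$$

so (2) is a linear program. Property (c) holds if and only if $\lambda^*\le M$ or this program is infeasible. Property (d) holds if and only if $\lambda^*\le M$ or this program has no optimal solution. $\square$

This recovers the equivalence of (b) and (c) from [9] whenever (2) is feasible. Feasibility is needed: if the follower minimizes $y$ subject to $y\ge0$ and the leader requires $y\ge1$, then (c) is vacuous, whereas (b) means $M\ge1$.

## 4. Conclusion

Both hardness results follow from one observation: in a point of the edge relaxation, the coordinates of value at least $2/3$ form a stable set. At the vertices of $P_G$, this observation bounds the coordinate $s$. In Problem (5), it bounds the multiplier $\lambda_0$. A maximum stable set attains both bounds. This proves the main theorem of [9] in full, without the optimal vertex theorem of [4]. It also shows that verifying a big-$M$ against the optimal multipliers is hard even for a unique follower's solution, although this task becomes easy if the LICQ is also required for all leader's decisions.
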